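\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathcal R}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\go}{\mathit{go}}
\newcommand{\st}{\mathit{st}}
\newcommand{\call}{\mathit{call}}
\newcommand{\err}{\mathit{err}}
\newcommand{\test}{\mathit{test}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Dig}{\mathrm{Dig}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\Run}{\mathrm{Run}}

\title{A Sharp $\log^*$ Threshold for First-Order Rewriting\\ with Existential Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

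\begin{document}
\maketitle

\begin{abstract}
We study Boolean conjunctive queries under arbitrary finite sets of existential rules, over databases that may use every predicate of the rules. We ask what is gained if a rewriting only has to be correct on databases with at most $n$ terms, and may be any first-order sentence (with negation and equality, without built-in order).
First, we prove that a sentence with $q$ nested quantifier blocks that is correct up to an explicit $(q+1)$-fold exponential size already forces a finite UCQ-rewriting, whose conjunctive queries have at most $q$-fold exponential size. Hence the quantifier rank needed up to size $n$ is either bounded or at least $(1-o(1))\log^* n$. The main tool is a version of Rossman's finite homomorphism preservation theorem with witnesses of polynomial size, for which we give a short self-contained proof.
Then, we show that the threshold is attained. We build a rule set that is not a finite unification set, although every query has rewritings of rank $(1+o(1))\log^* n$, and circuits of polynomial size and depth $O(\log^* n)$. In particular, with these rules no query is LogSpace-hard under $\mathrm{AC}^0$ reductions.
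\end{abstract}

\section{Introduction}

Query rewriting lets a database system answer queries in the presence of an ontology. Given a set $\R$ of existential rules \cite{blms} and a Boolean conjunctive query (BCQ) $Q$, one looks for a query that holds in a database $F$ exactly when $F,\R\models Q$. K\"onig, Lecl\`ere, Mugnier and Thomazo \cite{klmt} treat the case where the target is a union of conjunctive queries (UCQ). They show that a finite UCQ-rewriting, when there is one, has a unique minimal form, and that a breadth-first algorithm computes it, whatever the rules. A rule set for which every BCQ has such a rewriting is a \emph{finite unification set} (\emph{fus}).

A database system asks for less than this. It evaluates arbitrary first-order sentences, and it knows the size of its data. It would be content with a sentence $\varphi_n$ that is correct on databases of size at most $n$. Such a sentence always exists, so the issue is how complex it must be.

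\begin{example}
Let $\R=\{t(x)\wedge p(x,y)\rightarrow t(y)\}$ and $Q=t(c)$, where $c$ is a constant. The query asks for a path from a $t$-term to $c$, and it has no finite UCQ-rewriting. Repeated squaring gives a sentence of quantifier rank $\log n+O(1)$ that is correct up to size $n$.
\end{example}

Two lines of earlier work bear on this issue. The first concerns sentences that are correct on \emph{all} finite databases. Such a sentence can be replaced by a UCQ. Ajtai and Gurevich proved this for Datalog \cite{ag}, and Rossman for all queries closed under homomorphisms \cite{ros08}. Rossman's bound on the quantifier rank of the resulting positive sentence is non-elementary. He later made it polynomial \cite{ros17}, and then removed the blow-up \cite{ros25}. These theorems assume preservation on all finite structures, whereas $\varphi_n$ may behave arbitrarily above size $n$.

The second line classifies data complexity. A query that is not first-order definable is LogSpace-hard if it is a finite-domain constraint satisfaction problem \cite{lt}, and NL-hard if it is a conjunctive query under an $\mathcal{EL}$ ontology \cite{ls}. Related dichotomies for circuit depth hold in fragments of Datalog \cite{fkr}. These results suggest that leaving \emph{fus} always costs as much as graph reachability. Their proofs use finite templates or tree-like witnesses, which general existential rules do not provide.

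\paragraph{Paper contributions.}
As in \cite{klmt}, the rules are arbitrary and databases may use all their predicates. Sentences may use negation and equality, but no built-in order or arithmetic. We consider three questions.
\begin{enumerate}
\item Up to which size must a first-order sentence be correct to guarantee that a finite UCQ-rewriting exists, and how large can the minimal one then be?
\item If there is no finite UCQ-rewriting, how slowly can the quantifier rank of $\varphi_n$ grow?
\item Does every rule set that is not a \emph{fus} have a LogSpace-hard query?
\end{enumerate}

For the first question, take a sentence with $q$ nested blocks of at most $w$ quantifiers each. We show that correctness up to a size that is $(q+1)$-fold exponential in $qw$ is enough. The breadth-first algorithm then halts, and each query of the minimal rewriting has at most $q$-fold exponential size (Theorem~\ref{thm:test}). Neither bound depends on the length of the sentence.

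The proof rests on a result that does not mention rules (Theorem~\ref{thm:hpt}). Every database $A$ has a subset $B$ of bounded size such that $A$ and $B$ are homomorphically equivalent to two databases, of size polynomial in that of $A$, which such sentences cannot tell apart. The general plan, namely attaching redundant copies and then playing an Ehrenfeucht--Fra\"iss\'e game, is Rossman's \cite{ros08}. We measure positive information by size instead of quantifier rank, and we use one layer of copies for each round of the game. This gives a short proof, in which each quantifier block costs one exponential. We are not aware of an earlier bound of this form on finite structures.

The answer to the second question follows. Unless $Q$ is UCQ-rewritable, $\varphi_n$ needs quantifier rank $\log^*n-\log^*\log^*n-O(1)$, for all large $n$ (Theorem~\ref{thm:gap}).

The answer to the third question is negative. We build a rule set that is not a \emph{fus}, for which \emph{every} BCQ has rewritings of rank $\log^*n+O(\log\log^*n)$ and polynomial-size circuits of depth $O(\log^*n)$ (Theorem~\ref{thm:sharp}). So the lower bound is exact, including its leading constant. The construction writes numbers in binary and addresses their digits by smaller numbers. This device is classical \cite{sto,fg}, and a related nesting underlies the Gurevich--Shelah lower bound reported in \cite{ros08}. The difficulty here is that the data may assert any auxiliary predicate. We use existential variables to limit the effect of such assertions.

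\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:supports} reduces UCQ-rewritability to a property of small databases. Section~\ref{sec:hpt} proves the preservation theorem, and Section~\ref{sec:gap} derives the lower bounds. Section~\ref{sec:sharp} presents the rule set that meets them. Section~\ref{sec:persp} lists open questions.

\section{Preliminaries}\label{sec:prelim}

An \emph{existential rule} has the form $\mathit{body}\rightarrow\mathit{head}$, where both sides are finite conjunctions of atoms, and the variables that occur only in the head are existentially quantified. We allow empty bodies and nullary predicates. Given a finite rule set $\R$ and a BCQ $Q$, we work over their vocabulary. It consists of $\nu$ predicates of arity at most $\alpha$, where $\alpha\geq1$, and of a finite set $C$ of constants. Other constants in the data behave like variables as far as $Q$ is concerned, and we treat them as variables.

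A \emph{database} $F$ is a finite set of atoms, and BCQs are also seen as sets of atoms. The set $\dom(F)$ consists of $C$ and the terms of $F$. The \emph{size} of $F$ is $|\dom(F)|$, while $|F|$ is its number of atoms. Sentences are evaluated in $F$ with domain $\dom(F)$. A \emph{homomorphism} from $F$ to $F'$ is a map $h$ on terms that fixes $C$ and satisfies $h(F)\subseteq F'$.

A rule is \emph{applied} to $F$ by choosing a homomorphism from its body to $F$ and adding the image of its head, with fresh variables, called \emph{nulls}, for the existential variables. The \emph{chase} is the limit obtained by performing every possible application once. It is standard that $F,\R\models Q$ iff $Q$ maps to the chase, that is, to the result of finitely many applications.

We say that $Q$ is \emph{UCQ-rewritable} with $\R$ if there is a finite set of BCQs such that, for all $F$, we have $F,\R\models Q$ iff one of them maps to $F$. Removing subsumed queries and redundant atoms from any such set gives the same \emph{minimal rewriting}, up to renaming. The breadth-first algorithm with piece-unifiers halts exactly on the UCQ-rewritable inputs \cite{klmt}.

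\begin{definition}[Rewriting up to size $n$]
A first-order sentence $\varphi$ is a \emph{rewriting of $Q$ with $\R$ up to size $n$} if, for every database $F$ of size at most $n$, $\varphi$ holds in $F$ iff $F,\R\models Q$. The least quantifier rank of such a sentence is denoted by $\rk_{Q,\R}(n)$.
\end{definition}

\begin{definition}[$(q,w)$-sentence]
A \emph{$(q,w)$-sentence} is built from atoms and equalities with Boolean connectives and quantifier blocks $\exists x_1\ldots x_l$, where $l\leq w$ and blocks are nested at most $q$ deep.
\end{definition}

A sentence of quantifier rank $r$ is thus equivalent to an $(r,1)$-sentence. The corresponding game on two databases has $q$ rounds. In each round, Spoiler selects at most $w$ terms in one database, and Duplicator answers with as many terms in the other. Duplicator wins if the selected pairs and the identity on $C$ form a partial isomorphism. If Duplicator has a winning strategy, the two databases satisfy the same $(q,w)$-sentences, by the usual induction on formulas \cite{lib}.

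Logarithms are in base 2. We write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$, and $\log^*n$ is the least $h$ with $\exp_h(1)\geq n$.

\section{Supports of a Query}\label{sec:supports}

A \emph{support} is a database $F$ such that $F,\R\models Q$. If a support maps to $F'$, then $F'$ is a support. Let $\beta$ bound the number of atoms in a rule body.

The stopping criterion of \cite[Lemma 2]{klmt} rests on the fact that a set of rewritings that covers $Q$ and its own one-step rewritings is complete. Since one step adds at most $\beta$ atoms, completeness can be checked on small databases. We give a direct proof of the form we need.

\begin{lemma}\label{lem:window}
Let $m\geq|Q|$. Assume that every support with at most $m+\beta$ atoms contains a support with at most $m$ atoms. Then $Q$ is UCQ-rewritable with $\R$, and each query of its minimal rewriting has at most $m$ atoms.
\end{lemma}

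\begin{proof}
We show that every support $F$ contains a support with at most $m$ atoms, by induction on the number of rule applications needed before $Q$ maps. If none is needed, take the image of $Q$. Otherwise, let the first application use the homomorphism $h$ and produce $F'$. By induction, $F'$ contains a support $G'$ with $|G'|\leq m$. Let $G=(G'\cap F)\cup h(\mathit{body})$. The same application turns $G$ into a superset of $G'$. So $G\subseteq F$ is a support with at most $m+\beta$ atoms, and the assumption applies to it.

The supports with at most $m$ atoms are finitely many up to renaming. Read as BCQs, they form a UCQ-rewriting, from which the minimal one is obtained by deletions.
\end{proof}

\section{Homomorphism Preservation with Small Witnesses}\label{sec:hpt}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:hpt}
For every finite vocabulary there is a constant $\gamma$ with the following property. Let $q,w\geq1$, $n\geq2$ and $K=\exp_q((2qw)^\gamma)$. For every database $A$ of size at most $n$, there are a subset $B\subseteq A$ of size at most $K$ and databases $A^*,B^*$ of size at most $n^K$ such that:
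\begin{enumerate}
\item $A^*$ contains $A$ and maps to $A$, and $B^*$ contains $B$ and maps to $B$;
\item $A^*$ and $B^*$ satisfy the same $(q,w)$-sentences.
\end{enumerate}
\end{theorem}

Rossman's theorem for databases is a consequence. If a $(q,w)$-sentence is preserved by homomorphisms and holds in $A$, then it holds in $A^*$, in $B^*$ and in $B$. So its minimal models have size at most $K$.

\subsection{Matches and Patches}

\begin{definition}[Extendable map, Match]
Let $X,Y$ be databases, let $C\subseteq O\subseteq\dom(X)$, and let $f:O\to\dom(Y)$ fix $C$. The map $f$ is \emph{$m$-extendable from $X$ to $Y$} if every $H\subseteq X$ with at most $m$ terms outside $O$ has a homomorphism to $Y$ that agrees with $f$. It is an \emph{$m$-match} between $X$ and $Y$ if, moreover, it is injective and $f^{-1}$ is $m$-extendable from $Y$ to $X$.
\end{definition}

A $0$-match is a partial isomorphism. Extendability is kept when $m$ decreases, and when $f$ is restricted to a subset that contains $C$. The first lemma says that one small subset accounts for all the sets $H$. Let
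\[\kappa(z,m)=\alpha z+m\,2^{\nu(z+m)^\alpha}.\]

\begin{lemma}\label{lem:sample}
Let $C\subseteq Z\subseteq\dom(X)$ with $|Z|\leq z$ and $z\geq1$, and let $m\geq0$. There is $G\subseteq X$ of size at most $\kappa(z,m)$ such that $Z\subseteq\dom(G)$ and the identity on $Z$ is $m$-extendable from $X$ to $G$.
\end{lemma}

\begin{proof}
Up to a renaming of the terms outside $Z$, at most $2^{\nu(z+m)^\alpha}$ subsets of $X$ have at most $m$ terms outside $Z$. Let $G$ be the union of one subset of each kind and, for each variable in $Z$, of one atom in which it occurs.
\end{proof}

\begin{definition}[Patch]
A \emph{patch} over $X$ is a non-empty finite set $D$ of atoms such that each atom contains a variable outside $\dom(X)$, and $D$ has a homomorphism to $X$ that fixes the terms in $\dom(X)$. The terms of $D$ in $\dom(X)$ form its \emph{base}. The others are its \emph{new variables}.
\end{definition}

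Let $X^+$ be obtained from $X$ by adding patches with pairwise disjoint sets of new variables. Two facts are immediate.
\begin{itemize}
\item[(P1)] An atom of $X^+$ that contains a new variable of a patch belongs to that patch.
\item[(P2)] For any choice $D_1,\ldots,D_l$ of these patches, possibly none, there is a homomorphism from $X^+$ to $X\cup D_1\cup\dots\cup D_l$ that fixes the terms of the latter.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $f:O\to\dom(Y)$ be $m$-extendable from $X$ to $Y$, and let $Y^+\supseteq Y$. Let $D_1,\ldots,D_l$ be patches of $X^+$ with bases in $O$. If $g$ extends $f$ to their new variables and $g(D_i)\subseteq Y^+$ for all $i$, then $g$ is $m$-extendable from $X^+$ to $Y^+$.
\end{lemma}

\begin{proof}
Let $H\subseteq X^+$ have at most $m$ terms on which $g$ is undefined. By (P2), we may assume that $H\subseteq X\cup D_1\cup\dots\cup D_l$. The set $H\cap X$ has at most $m$ terms outside $O$, so it has a homomorphism $h$ to $Y$ that agrees with $f$. The maps $h$ and $g$ overlap only inside $O$, and their union maps $H$ into $Y^+$.
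\end{proof}

\subsection{The Construction}

Set $k_0=0$ and $z_0=2qw+|C|$. For $j\geq1$, set
\[k_j=\kappa(z_{j-1},k_{j-1}),\qquad z_j=z_{j-1}k_j.\]
Both sequences are non-decreasing, and $k_j\leq z_j$. Let $B\subseteq A$ be given by Lemma~\ref{lem:sample} for $Z=C$ and $m=k_q$. Then $B$ has size at most $k_{q+1}$, and the identity on $C$ is a $k_q$-match between $A$ and $B$.

Let $A_{q+1}=A$. For $t=q,\ldots,1$, we obtain $A_t$ by adding to $A_{t+1}$ exactly $3z_q$ copies of each patch over $A_{t+1}$ with at most $k_t$ terms. Patches are counted up to a renaming of their new variables, and each copy has its own new variables. These copies and their new variables have \emph{level} $t$. The terms of $\dom(A)$ have level $q+1$. Let $A^*=A_1$, and define $B_t$ and $B^*$ in the same way from $B$. Point~1 of the theorem follows from (P2).

We check the sizes. There is a constant $c\geq2$, depending only on the vocabulary, such that the two following bounds hold. First, $z_{j+1}\leq2^{z_j^c}$ for all $j$. Second, adding one level to a database of size at most $N$, where $N\geq2$, gives size at most
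\[N+3z_q^2\,(N+1)^{z_q}\,2^{\nu(2z_q)^\alpha}\ \leq\ N^{z_q^c}.\]
Let $u_j=2c\,z_j^c$. Then $u_{j+1}\leq2^{u_j}$. Since $z_1=\alpha z_0^2$, we have $u_1\leq(2qw)^\gamma$ for a suitable $\gamma$, hence $2^{u_q}\leq K$. Both $k_{q+1}$ and $z_q^{cq}$ are at most $2^{u_q}$. So $B$ has size at most $K$, and $A^*,B^*$ have size at most $n^K$.

\subsection{The Strategy}

A set $S\supseteq C$ of terms is \emph{$j$-closed} if, whenever it contains a term of level at most $j$, it contains all the terms of the patch that introduced this term. We then say that this patch \emph{lies in} $S$. The least $j$-closed superset of a set is obtained by treating the levels $1,\ldots,j$ in this order, and level $t$ multiplies the cardinality by at most $k_t$. So the $j$-closure of $C$ and of at most $qw$ further terms has at most $z_j$ elements.

When $j$ rounds remain, Duplicator keeps exact track of the patches of level at most $j$. For the terms of higher level, only a match is kept.

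\begin{definition}[Good position]
A position of the game on $A^*$ and $B^*$ is \emph{$j$-good} if the selected pairs extend to a bijection $f:S\to S'$ between $j$-closed sets of at most $z_j$ terms such that:
\begin{itemize}
\item[(a)] for each $t\leq j$, both $f$ and $f^{-1}$ send terms of level $t$ to terms of level $t$, and $f$ maps the patches of level $t$ lying in $S$ onto those lying in $S'$;
\item[(b)] the restriction of $f$ to $O=S\cap\dom(A_{j+1})$ is a $k_j$-match between $A_{j+1}$ and $B_{j+1}$.
\end{itemize}
\end{definition}

The initial position is $q$-good, with $S=C$. A $0$-good position is won by Duplicator, by (b). The next lemma therefore completes the proof of Theorem~\ref{thm:hpt}.

\begin{lemma}\label{lem:round}
Let $1\leq j\leq q$, and let the position after $q-j$ rounds be $j$-good. Then Duplicator can answer any move so that the new position is $(j-1)$-good.
\end{lemma}

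\begin{proof}
The definition is symmetric, so assume that Spoiler plays in $A^*$. Let $T$ be the $(j-1)$-closure of $C$ and of all the terms selected in $A^*$, including the new ones. Then $|T|\leq z_{j-1}$. We define an injection $g$ on $T$ that agrees with $f$ on $T\cap S$ and sends $T\setminus S$ outside $S'$.

\smallskip\noindent\emph{Terms of level at least $j$.}
Let $f_j$ be the restriction of $f$ to $S\cap\dom(A_j)$. By (a), (b) and Lemma~\ref{lem:transfer}, it is a $k_j$-match between $A_j$ and $B_j$. Let $Z=T\cap\dom(A_j)$, and let $G\subseteq A_j$ be given by Lemma~\ref{lem:sample} for $Z$ and $m=k_{j-1}$. Its size is at most $k_j$. Let $D$ be the set of atoms of $G$ that contain a term outside $S$.

The terms of $D$ that belong to $S$ are all in $O$. Indeed, by (P1), an atom of $A_j$ with a term of level $j$ in $S$ belongs to a patch lying in $S$, so it is not in $D$. By (P2), $D$ has a homomorphism to $A_{j+1}$ that fixes $O$. Its image has at most $k_j$ terms, so by (b), $D$ has a homomorphism to $B_{j+1}$ that agrees with $f$ on $O$.

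Now apply $f$ to the terms of $D$ in $O$, and rename its other terms into distinct new variables. If $D\neq\emptyset$, we have just shown that the result is a patch over $B_{j+1}$ with at most $k_j$ terms. Choose a copy $D'$ of it at level $j$ whose new variables are outside $S'$. Let $\hat g$ extend $f_j$ by the renaming, so that $\hat g(D)=D'$. If $D=\emptyset$, let $D'=\emptyset$ and $\hat g=f_j$. In both cases $\hat g$ is injective and defined on $\dom(G)\supseteq Z$. Let $g$ be its restriction to $Z$.

We claim that $g$ is a $k_{j-1}$-match between $A_j$ and $B_j$. The map $\hat g$ sends $D$ to $D'$, and it sends $G\setminus D$ into $B_j$ because $f_j$ is a match. So it is a homomorphism from $G$ to $B_j$, and $g$ is $k_{j-1}$-extendable by the choice of $G$. For the other direction, apply Lemma~\ref{lem:transfer} to $f^{-1}$ restricted to $f(O)$, with the patches of level $j$ lying in $S'$, together with $D'$ if it is non-empty. It shows that $\hat g^{-1}$ is $k_j$-extendable from $B_j$ to $A_j$. Hence its restriction $g^{-1}$ is $k_{j-1}$-extendable.

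\smallskip\noindent\emph{Terms of level less than $j$.}
For $t=j-1,\ldots,1$, assume that $g$ is defined on $T\cap\dom(A_{t+1})$ and is a $k_{j-1}$-match between $A_{t+1}$ and $B_{t+1}$. Consider each patch $E$ of level $t$ lying in $T$. The map $g$ is already defined on its base.
\begin{itemize}
\item If $E$ lies in $S$, then $g$ agrees with $f$ on its base. We extend $g$ to $E$ by $f$.
\item Otherwise, no new variable of $E$ is in $S$. The patch $E$ maps to $A_{t+1}$ with its base fixed, and the image has at most $k_t\leq k_{j-1}$ terms. So $E$ has a homomorphism to $B_{t+1}$ that agrees with $g$ on the base. Applying $g$ to the base of $E$ therefore gives a patch over $B_{t+1}$. We extend $g$ so that it maps $E$ onto a copy of this patch at level $t$ whose new variables are outside $S'$ and not yet used. At most $2z_q$ of the $3z_q$ copies are excluded.
\end{itemize}
By Lemma~\ref{lem:transfer} in both directions, the extended map is a $k_{j-1}$-match between $A_t$ and $B_t$.

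Duplicator answers according to $g$. The earlier selected terms are in $T\cap S$, so their images are unchanged. By construction, $g(T)$ is $(j-1)$-closed and (a) holds for $j-1$. Condition (b) for $j-1$ is the claim proved above.
\end{proof}

\section{The Gap Theorem}\label{sec:gap}

We now combine the two preceding sections. Recall that databases range over the whole vocabulary of $\R$ and $Q$.

\begin{theorem}\label{thm:test}
For every finite set $\R$ of existential rules and every BCQ $Q$, there is a constant $\delta$ with the following property. Let $q,w\geq1$ and $M=\exp_q((2qw)^\delta)$. If some $(q,w)$-sentence is a rewriting of $Q$ with $\R$ up to size $2^M$, then $Q$ is UCQ-rewritable with $\R$, and each query of its minimal rewriting has at most $M$ atoms.
\end{theorem}

\begin{proof}
Take $K$ from Theorem~\ref{thm:hpt}. Let $m=|Q|+\nu K^\alpha$ and $n=\alpha(m+\beta)+|C|+2$. Both $m$ and $K\log n$ are at most $K^e$, for an integer $e$ that depends only on $\R$ and $Q$. Since $\exp_q(x)^e\leq\exp_q(ex)$ for $q,x\geq1$, we can choose $\delta$ so that $m\leq M$ and $n^K\leq2^M$.

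Let $\varphi$ be the given sentence, and let $A$ be a support with at most $m+\beta$ atoms. Its size is at most $n$. Take $B$, $A^*$ and $B^*$ from Theorem~\ref{thm:hpt}. The sentence $\varphi$ is correct on $A^*$ and $B^*$. As $A^*$ contains $A$, it is a support. So $\varphi$ holds in $A^*$, hence in $B^*$, and $B^*$ is a support. As $B^*$ maps to $B$, the subset $B$ of $A$ is a support. It has at most $\nu K^\alpha\leq m$ atoms. We conclude with Lemma~\ref{lem:window}.
\end{proof}

\begin{theorem}\label{thm:gap}
For every finite set $\R$ of existential rules and every BCQ $Q$, exactly one of the following holds:
\begin{enumerate}
\item $Q$ is UCQ-rewritable with $\R$, and $\rk_{Q,\R}$ is bounded;
\item $\rk_{Q,\R}(n)\geq\log^*n-\log^*\log^*n-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A UCQ-rewriting is a rewriting up to every size. Assume that there is none, and let $r=\max(1,\rk_{Q,\R}(n))$. Theorem~\ref{thm:test} with $q=r$ and $w=1$ gives $n<\exp_{r+1}((2r)^\delta)$. Hence $\log^*n\leq r+\log^*r+O(1)$. Either $r\geq\log^*n$, or $\log^*r\leq\log^*\log^*n$. The bound follows in both cases.
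\end{proof}

Lemma~\ref{lem:window} is the only place where the rules were used, and it needs derived atoms to be admissible as data. Without it, the bound still holds infinitely often. This covers in particular the case where the data are restricted to a part of the vocabulary.

\begin{corollary}
Let $\mathcal H$ be a class of databases over a finite vocabulary that is closed under homomorphisms and not definable by a UCQ. For infinitely many $N$, every sentence that defines $\mathcal H$ up to size $N$ has quantifier rank at least $\log^*N-\log^*\log^*N-O(1)$.
\end{corollary}

\begin{proof}
The class has inclusion-minimal members $A$ of arbitrarily large size $n$. Let $r$ be the largest integer with $K=\exp_r((2r)^\gamma)<n$, and let $N=n^n$. If a sentence of rank $r$ defined $\mathcal H$ up to size $N$, then Theorem~\ref{thm:hpt} would give, as above, a proper subset of $A$ in $\mathcal H$. By the choice of $r$, we have $\log^*N\leq r+\log^*r+O(1)$.
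\end{proof}

\section{A Rule Set at the Threshold}\label{sec:sharp}

We now show that Theorem~\ref{thm:gap} is tight, with one rule set for all queries.

\begin{theorem}\label{thm:sharp}
There is a finite constant-free set $\R^\circ$ of existential rules that is not a fus, and such that, for every BCQ $Q$ over its predicates (possibly with constants):
\begin{enumerate}
\item $\rk_{Q,\R^\circ}(n)\leq\log^*n+O(\log\log^*n)$;
\item whether $F,\R^\circ\models Q$, for arbitrary databases $F$ of size at most $n$, is decided by a family of unbounded fan-in circuits of polynomial size and depth $O(\log^*n)$.
\end{enumerate}
\end{theorem}

\subsection{Numbers in a Database}

The \emph{base predicates} are a unary predicate $\zero$ and three binary predicates $d_0,d_1,d_\star$. The \emph{code} of an integer $N\geq1$ is the word $c_0\ldots c_\ell$ of its binary digits, least significant first, in which the leading $1$ is replaced by $\star$. Thus $\ell=\lfloor\log N\rfloor<N$. We define recursively
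\begin{gather*}
\Val_0(x)=\zero(x),\qquad \Val_N(x)=\bigwedge_{p\leq\ell}\Dig_{c_p,p}(x),\\
\Dig_{c,p}(x)=\exists i\,(d_c(x,i)\wedge\Val_p(i)).
\end{gather*}
A term \emph{has value $N$} in $F$ if it satisfies $\Val_N$. It may have no value, or several. The formula $\Val_N$ has quantifier rank $\log^*N+O(1)$.

\begin{definition}[Clash]
A \emph{zero clash} is a pair of atoms $\zero(x)$ and $d_c(x,i)$. A \emph{clash at position $p$} is a term that satisfies both $\Dig_{c,p}$ and $\Dig_{c',p}$, with $c\neq c'$. A database with no clash of either kind is \emph{clean}.
\end{definition}

\begin{property}\label{prop:values}
Let $F$ have size at most $n$. If $F$ is clean, then each term has at most one value, and all values are less than $2^n$. Otherwise, $F$ has a zero clash or a clash at a position less than $2^n$.
\end{property}

\begin{proof}
Suppose that a term has two values $N<N'$. If $N=0$, there is a zero clash. Otherwise, neither code is a prefix of the other, so there is a clash at a position less than $N'$. Next, suppose that some term has a value at least $2^n$. Then each of $0,\ldots,n$ is the value of a term, so some term has two of these values. Hence there is a zero clash or a clash at a position less than $n$. Both statements follow, since a clash at position $p$ involves a term of value $p$.
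\end{proof}

Equality and successor of codes are checked by an automaton with states $0,\ldots,6$ and the following transitions:
\[
\begin{array}{lll}
0\xrightarrow{X_0}2\xrightarrow{Y_0}0,\quad & 0\xrightarrow{X_1}3\xrightarrow{Y_1}0,\quad & 0\xrightarrow{X_\star}6,\\[2pt]
1\xrightarrow{X_1}4\xrightarrow{Y_0}1, & 1\xrightarrow{X_0}3, & 1\xrightarrow{X_\star}5\xrightarrow{Y_0}6.
\end{array}
\]
Take a path from state $b\in\{0,1\}$ to state $6$, and append the letter $Y_\star$. The subscripts of the $X$-letters spell the code of some $N\geq1$, and those of the $Y$-letters spell the code of $N+b$. Every $N\geq1$ arises in this way. The position of a digit is the number of $Y$-letters that precede it.

For a transition $\tau$ labelled $X_c$, let $\test_\tau(x,y,i)=d_c(x,i)$ and $b(\tau)=0$. For a transition labelled $Y_c$, let $\test_\tau(x,y,i)=d_c(y,i)$ and $b(\tau)=1$. Let $P_0,P_1$ and $S_0,\ldots,S_6$ be the least relations on the terms of $F$ that satisfy
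\begin{align*}
\zero(x)\wedge\zero(y)&\Rightarrow P_0(x,y),\\
\zero(x)\wedge\zero(i)\wedge d_\star(y,i)&\Rightarrow P_1(x,y),\\
d_\star(x,k)\wedge d_\star(y,i)&\Rightarrow S_6(x,y,i),\\
\zero(i)\wedge S_b(x,y,i)&\Rightarrow P_b(x,y) &&(b=0,1),\\
\test_\tau(x,y,i)\wedge P_{b(\tau)}(i,j)\wedge S_{e'}(x,y,j)&\Rightarrow S_e(x,y,i) &&(\tau:e\to e').
\end{align*}

\begin{lemma}\label{lem:arith}
If $x$ has value $N$ and $y$ has value $N+b$, then $P_b(x,y)$ holds. If $F$ is clean, then every pair in $P_b$ is of this form.
\end{lemma}

\begin{proof}
We prove the first statement by induction on $N+b$. The first two implications cover $N=0$. For $N\geq1$, follow the path that spells the two codes, and choose for each letter a term $i$ that witnesses the corresponding digit. The first witness has value $0$. Across a transition $\tau$, the value of the witness increases by $b(\tau)$, and all these values are less than $N+b$. By induction, $P_{b(\tau)}$ holds between consecutive witnesses. The last three implications give $P_b(x,y)$.

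We prove the second statement by induction on derivations. It is clear for the first two implications. A derivation that ends with the fourth one unfolds into a path $\tau_1\ldots\tau_h$ from $b$ to $6$ and terms $i_0,\ldots,i_h$. We have $\zero(i_0)$ and $d_\star(y,i_h)$, each $\test_{\tau_l}(x,y,i_{l-1})$ holds, and each $P_{b(\tau_l)}(i_{l-1},i_l)$ has a shorter derivation. By induction and uniqueness of values, the value of $i_l$ is the number of $Y$-letters in $\tau_1\ldots\tau_l$. The tests then state that $x$ and $y$ have the two values spelled by the path.
\end{proof}

\subsection{The Rules}

We do not take these implications as rules, because a database could then assert an arbitrary graph as $P_1$, and the last implication would compute reachability in it. Instead, each derived atom carries a last argument, its \emph{ticket}. A step of the automaton creates a fresh ticket and waits for a computation that carries this ticket. Since the ticket is a null, the database cannot assert the result of that computation.

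The set $\R^\circ$ contains the following rules, for $b\in\{0,1\}$, all transitions $\tau:e\to e'$, and all distinct $c,c'\in\{0,1,\star\}$:
\begin{align}
\zero(x)\wedge\zero(y)\wedge\go(s)&\rightarrow p_0(x,y,s)\label{r1}\\
\zero(x)\wedge\zero(i)\wedge d_\star(y,i)\wedge\go(s)&\rightarrow p_1(x,y,s)\label{r2}\\
d_\star(x,k)\wedge d_\star(y,i)\wedge\go(s)&\rightarrow\st_6(x,y,i,s)\label{r3}\\
\zero(i)\wedge\st_b(x,y,i,s)&\rightarrow p_b(x,y,s)\label{r4}\\
\st_{e'}(x,y,j,s)&\rightarrow\exists t\,(\call_\tau(x,y,j,s,t)\wedge\go(t))\label{r5}\\
\call_\tau(x,y,j,s,t)\wedge p_{b(\tau)}(i,j,t)\wedge\test_\tau(x,y,i)&\rightarrow\st_e(x,y,i,s)\label{r6}\\
&\rightarrow\exists s\,\go(s)\label{r7}\\
\zero(x)\wedge d_c(x,i)&\rightarrow\err\label{r8}\\
d_c(x,i)\wedge d_{c'}(x,k)\wedge p_0(i,k,s)&\rightarrow\err\label{r9}
\end{align}
The nullary predicate $\err$ plays the role of an inconsistency. For every predicate $r$ of arity $l$, the set $\R^\circ$ also contains all the rules
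\begin{equation}\label{r10}
\err\wedge a_1\wedge\dots\wedge a_l\rightarrow r(x_1,\ldots,x_l),
\end{equation}
where $a_h$ is a constant-free atom that contains $x_h$, and no variable occurs twice in the body. These rules are finitely many up to renaming. If $\err$ is entailed, then a BCQ is entailed iff all its constants occur in $F$.

Let $I$ be the chase of $F$ with rules (\ref{r1})--(\ref{r7}). Its base atoms are those of $F$. Its nulls occur only in \emph{ticket positions}, which are the last argument of $\go$, $p_b$ and $\st_e$, and the last two arguments of $\call_\tau$. Rule (\ref{r7}) creates one null $s_0$. Every other null is the last argument of exactly one $\call$ atom. If $\err\notin F$ and no body of (\ref{r8}) or (\ref{r9}) maps to $I$, then $I$ is the chase with $\R^\circ$. Otherwise $\err$ is entailed.

\begin{lemma}\label{lem:null}
For every null $s$ of $I$, we have $\go(s)\in I$. Moreover, $p_b(x,y,s)\in I$ iff $P_b(x,y)$, and $\st_e(x,y,i,s)\in I$ iff $S_e(x,y,i)$.
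\end{lemma}

\begin{proof}
Each null is created with its $\go$ atom. For the ``only if'' directions, we use induction on the chase. The only case to examine is rule (\ref{r6}) with $s$ a null. Its $\call$ atom is not in $F$, so it was created by (\ref{r5}) from $\st_{e'}(x,y,j,s)$, and $t$ is a null. By induction, $S_{e'}(x,y,j)$ and $P_{b(\tau)}(i,j)$ hold, hence so does $S_e(x,y,i)$.

For the ``if'' directions, we use induction on the derivations of $P_b$ and $S_e$, for all nulls at once. The first four implications correspond to (\ref{r1})--(\ref{r4}). The fifth is simulated by (\ref{r5}), then the induction hypothesis for the new null $t$, then (\ref{r6}).
\end{proof}

\begin{property}\label{prop:notfus}
A database that is not clean entails $\err$ with $\R^\circ$. A clean database made of base atoms does not. The query $\err$ is not UCQ-rewritable with $\R^\circ$.
\end{property}

\begin{proof}
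A zero clash triggers (\ref{r8}). A clash at a position triggers (\ref{r9}) with $s=s_0$, by Lemmas \ref{lem:arith} and~\ref{lem:null}. If $F$ has only base atoms, then all tickets are nulls, and the same lemmas show that neither rule applies when $F$ is clean.

Let $F_N$ consist of $\zero(v_0)$, of the atoms $d_c(v_m,v_p)$ such that $1\leq m\leq N$ and $c$ is the letter at position $p$ in the code of $m$, and of $d_0(x,v_N)$ and $d_1(x,v_N)$. By induction on $m$, the only value of $v_m$ is $m$. So $F_N$ entails $\err$, and its only clash is at $x$. In a subset that entails $\err$, the term $v_N$ must still have value $N$, which takes more than $\log N$ atoms. A UCQ-rewriting would bound this number independently of $N$.
\end{proof}

\subsection{Shallow Rewritings}

We allow conjunctions and disjunctions of any arity. A family of formulas indexed by $n$ is \emph{shallow} if it has quantifier rank at most $\log^*n+O(\log\log^*n)$, nesting depth $O(\log^*n)$, and polynomially many subformulas up to renaming, each with a bounded number of free variables. Taking one gate for each subformula and each assignment of its free variables gives circuits of polynomial size and depth $O(\log^*n)$. By Property~\ref{prop:notfus}, Theorem~\ref{thm:sharp} will follow once every BCQ has shallow rewritings up to size $n$.

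From now on, $F$ has size at most $n$. The formulas $\Dig_{c,p}$ with $p<n$ are shallow.

\begin{lemma}\label{lem:clean}
Cleanness is defined by a shallow sentence. On clean databases, for $0\leq m\leq n$, a shallow formula $\Add_m(i,j)$ states that $i$ has some value $N$ and $j$ has value $N+m$.
\end{lemma}

\begin{proof}
Two terms $i$ and $k$ share a value less than $2^n$ iff they both satisfy $\zero$, or
\[\bigvee_{\ell<n}\Big(\Dig_{\star,\ell}(i)\wedge\Dig_{\star,\ell}(k)\wedge\bigwedge_{p<\ell}\ \bigvee_{c\in\{0,1\}}\big(\Dig_{c,p}(i)\wedge\Dig_{c,p}(k)\big)\Big).\]
With Property~\ref{prop:values}, this gives the first statement. In a clean database, whether a term has a value, and each bit of this value, are constant-depth, polynomial-size Boolean combinations of $\zero$ and the $\Dig_{c,p}$ with $p<n$. Binary addition and equality also have circuits of constant depth and polynomial size. This gives $\Add_m$.
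\end{proof}

Let $\Run_{e,e'}(x,y,i,j)$ hold if there are a path $\tau_1\ldots\tau_h$ from $e$ to $e'$, possibly empty, and terms $i=i_0,\ldots,i_h=j$ of $F$, such that $\test_{\tau_l}(x,y,i_{l-1})$ and $P_{b(\tau_l)}(i_{l-1},i_l)$ hold for all $l$.

\begin{lemma}\label{lem:run}
On clean databases, $P_b$, $\Run_{e,e'}$ and $S_e$ are defined by shallow formulas.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:arith}, $P_b$ is $\Add_b$. For $\Run$, the empty path contributes $i=j$. Fix a non-empty path, and let $m_l$ be the number of $Y$-letters in $\tau_1\ldots\tau_l$. Since $P_b$ depends only on values, the intermediate terms can be chosen independently of each other. So the path contributes
\[\test_{\tau_1}(x,y,i)\wedge\Add_{m_h}(i,j)\wedge\bigwedge_{l=2}^{h}\exists k\,\big(\Add_{m_{l-1}}(i,k)\wedge\test_{\tau_l}(x,y,k)\big).\]
A run along this path meets $m_h+1$ distinct values, so we may assume $m_h<n$. No two $X$-letters are consecutive, hence $h<2n$.

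Group together the paths that differ only in the choice between the cycles $X_0Y_0$ and $X_1Y_1$ at each complete turn around state $0$. The only other cycle is the one at state $1$, so there are $O(n^2)$ groups. Within a group, the numbers $m_l$ are the same and the choices are independent. By distributivity, the disjunction over a group is a conjunction with one binary disjunction for each turn. Thus $\Run_{e,e'}$ is shallow.

Finally, $S_e(x,y,i)$ is $\exists j\exists k\,(\Run_{e,6}(x,y,i,j)\wedge d_\star(x,k)\wedge d_\star(y,j))$.
\end{proof}

We turn to the tickets supplied by the database. They can be linked by arbitrary $\call$ atoms, but the rules can follow only very short chains of such links.

\begin{lemma}\label{lem:data}
On clean databases, the atoms of $I$ whose terms are all in $F$ are defined by shallow formulas.
\end{lemma}

\begin{proof}
Among these atoms, only those with predicate $p_b$ or $\st_e$ can be outside $F$. Call an $\st$ atom a \emph{source} if it is in $F$, or is produced by (\ref{r3}) from $F$, or is produced by (\ref{r6}) with a $\call$ atom of $F$. Any other $\st$ atom with a ticket in $F$ comes from (\ref{r5}) followed by (\ref{r6}), with a null $t$. By Lemma~\ref{lem:null}, this pair of applications amounts to one step of a run. Hence, for a term $s$ of $F$,
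\begin{equation}\label{eq:source}
\st_e(x,y,i,s)\in I\iff\Run_{e,e'}(x,y,i,j)\text{ for some source }\st_{e'}(x,y,j,s).
\end{equation}

Call $p_b(x,y,s)$ \emph{direct} if it is in $F$, or is produced by (\ref{r1}) or (\ref{r2}) from $F$, or is produced by (\ref{r4}) through (\ref{eq:source}) with a source of one of the first two kinds. Say that $p_b(x,y,s)$ \emph{depends on} $p_{b'}(i,j,t)$ if, for some term $i_0$ and some transition $\tau:e\to e'$ with $b(\tau)=b'$, the database $F$ satisfies
\[\zero(i_0)\wedge\Run_{b,e}(x,y,i_0,i)\wedge\test_\tau(x,y,i)\wedge\call_\tau(x,y,j,s,t).\]
Both notions are shallow by Lemma~\ref{lem:run}. By (\ref{eq:source}) and induction on the chase, $p_b(x,y,s)\in I$ iff a chain of dependencies, possibly empty, leads from this atom to a direct one.

We bound the length of such a chain. In a dependency as above, let $m$ be the number of $Y$-letters on the path from $b$ to $e$. Then $i$ has value $m$, and $m<n$. Suppose that $x$ has a value $N$. The path followed by $\tau$ begins with an $X$-letter, so $F$ contains an atom $d_c(x,\cdot)$, and $N\geq1$ by cleanness. Since $e\neq6$, each $Y$-letter of the path comes right after $X_0$ or $X_1$. So $x$ has a digit $0$ or $1$ at each position less than $m$. It also has $\star$ at position $\lfloor\log N\rfloor$. By cleanness, $m\leq\log N$.

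Thus, after the first link of a chain, the first argument has a value less than $n$. Each further link requires this value to be positive, and replaces it by at most its logarithm. So chains have length at most $\log^*n+O(1)$. The existence of a chain is expressed by squaring the reflexive closure of the dependency relation $O(\log\log^*n)$ times, with three quantifiers for each squaring. So $p_b$ is shallow, and then so is $\st_e$, by (\ref{eq:source}).
\end{proof}

\begin{lemma}\label{lem:query}
For every BCQ $Q$, a shallow sentence states, on clean databases, that $Q$ maps to $I$.
\end{lemma}

\begin{proof}
Consider the finitely many pairs $(Q',V)$, where $Q'$ is obtained from $Q$ by substituting terms of $Q$ for some variables, and $V$ is a set of variables of $Q'$ such that:
\begin{itemize}
\item the variables of $V$ occur only in ticket positions, and each is the last argument of at most one $\call$ atom;
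\item for each atom $\call_\tau(x,y,j,s,t)$ of $Q'$, if $s\in V$ then $t\in V$;
\item the pairs $(s,t)$ of these atoms form no directed cycle within $V$.
\end{itemize}
For each pair, transform $Q'$ as follows. Replace $\call_\tau(x,y,j,s,t)$, where $t\in V$ and $\tau:e\to e'$, by $\st_{e'}(x,y,j,s)$. Then, for each $s\in V$, delete $\go(s)$, replace $p_b(x,y,s)$ by $P_b(x,y)$, and replace $\st_e(x,y,i,s)$ by $S_e(x,y,i)$. Read the other atoms in $I$, and quantify the remaining variables existentially over the terms of $F$. The disjunction of these sentences is shallow by Lemmas \ref{lem:run} and~\ref{lem:data}.

Given a homomorphism from $Q$ to $I$, identify the terms that have the same image, and let $V$ be the set of variables mapped to nulls. The three conditions follow from the way nulls are created. The corresponding sentence holds by rule (\ref{r5}) and Lemma~\ref{lem:null}.

Conversely, suppose that one of the sentences holds. Map to $s_0$ the variables of $V$ that are not the last argument of a $\call$ atom. Treat the others in an order compatible with the pairs $(s,t)$. For $\call_\tau(x,y,j,s,t)$, the image of $\st_{e'}(x,y,j,s)$ is in $I$, by Lemma~\ref{lem:null} if $s\in V$. We map $t$ to the null that (\ref{r5}) creates from this atom for $\tau$. By Lemma~\ref{lem:null} again, the result is a homomorphism from $Q'$ to $I$.
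\end{proof}

We can now assemble the rewriting. The atom $\err$ is entailed iff $F$ is not clean, or $\err\in F$, or $F$ is clean and a body of (\ref{r9}) maps to $I$. This condition is shallow by Lemmas \ref{lem:clean} and~\ref{lem:query}. When it holds, $Q$ is entailed iff its constants occur in $F$. When it fails, $F$ is clean and $Q$ is entailed iff it maps to $I$. So $Q$ has shallow rewritings, which proves Theorem~\ref{thm:sharp}.

\begin{corollary}
Although $\R^\circ$ is not a fus, there is no BCQ $Q$ over its predicates for which deciding $F,\R^\circ\models Q$, given $F$, is LogSpace-hard under $\mathrm{AC}^0$ reductions.
\end{corollary}

\begin{proof}
Otherwise parity would have circuits of polynomial size and depth $O(\log^*n)$. Polynomial-size circuits for parity need depth $\Omega(\log n/\log\log n)$ \cite{has}.
\end{proof}

\section{Perspectives}\label{sec:persp}

For any fixed $\varepsilon>0$, allowing first-order rewritings of rank $(1-\varepsilon)\log^*n$ captures exactly the queries on which the breadth-first algorithm of \cite{klmt} halts. Allowing rank $(1+\varepsilon)\log^*n$ captures all the queries of a rule set that is not a \emph{fus}. Three questions remain open. The second-order terms of Theorems \ref{thm:gap} and~\ref{thm:sharp} do not match. Our lower bound does not cover sentences with a built-in order or with counting. Finally, the tickets of $\R^\circ$ rely on existential variables, and we do not know whether every set of plain Datalog rules that is not a \emph{fus} has a LogSpace-hard query over its full vocabulary.

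\end{document}
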